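# How Much Data Does an External Network Equivalent Need? Sharp Rates Independent of Network Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-driven external equivalent predicts the currents at the border of an unobserved AC network from the border voltages. We determine the exact exponent of the amount of data this requires when the size, topology and parameters of the network are unknown. Suppose that the line impedance angles lie within $\pm\varphi$ of a common value and that the short-circuit ratio is at least $1/\eta$, where $\eta<\cos\varphi$. Put $\tau=\sqrt{\cos\varphi(\cos\varphi-\eta)}$ and $s=(1+\tau)/(1-\tau)$. With $b$ border buses, $\varepsilon^{-2b/s+o(1)}$ exact snapshots, or $\varepsilon^{-2-2b/s+o(1)}$ noisy ones, are necessary and sufficient for worst-case error $\varepsilon$. The reason is that $s$ is precisely the order of smoothness that equivalents retain as the hidden network grows. Piecewise polynomial regression attains the rate, and adaptive experiments cannot improve the exponent. For networks of voltage-regulated buses, we show that an angle margin alone gives geometric convergence, again independently of network size.

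## I. Introduction

System operators often replace a neighboring grid by an equivalent fitted to border measurements [1]. Liu, Xu, Botterud, Zhang and Kang [2] raised two questions about such models: how many snapshots guarantee a given accuracy, and how many can be saved by partial knowledge of the physics. They proposed a Rademacher complexity bound and evaluated it by mixed-integer programming, for branch flow linearization and for external equivalents.

That bound concerns a chosen regression model, and it contains the training error and an assumed bound on the squared error. It therefore does not say whether a given accuracy can be reached, or with how much data. The difficulty is that the hidden network may have any number of nonlinear devices, so there is no parameter count to appeal to.

Later guarantees need other information. Worst-case verification of a trained model uses the network equations [3], Gaussian process bounds assume a prior on the power flow map [4], and the sample counts for admittance estimation in [5] assume that every bus is observed. Fixed-point methods bound solutions and linearization errors in terms of the impedance matrix [6], [7]. Power laws between error and data size have been measured empirically [8]. We know of no earlier matching upper and lower bounds for learning an AC equivalent of unrestricted size.

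We obtain such bounds by finding how smooth the laws of the network force an equivalent to be. Our contributions are as follows.

1. We bound the derivatives of the equivalent up to every order below an explicit exponent $s$, independently of the hidden network.
2. We construct networks showing that $s$ cannot be increased, even if all hidden voltages must stay in a narrow band.
3. We deduce the minimax learning exponent, with and without noise. Physical knowledge changes this exponent, and not merely a constant factor.
4. We give size-independent, geometrically decaying error bounds for polynomial branch flow models in voltage-regulated networks.

Several ingredients come from elsewhere. Our linear estimate is a network version of $L^p$-dissipativity, or $p$-ellipticity [9]–[11], whose continuum form with negative potentials is studied in [12]. That passive circuits can amplify voltage is classical [13]. The passage from smoothness to regression rates follows Stone [14]. The proof of item 4 adapts Tevzadze's contraction argument for quadratic backward stochastic equations [15].

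Section II states the problem, and Section III gives the main results. Section IV treats voltage-regulated networks, and Section V concludes. The appendices contain the proofs of the theorems.

## II. Preliminaries and Problem Statement

### A. External Network Model

**Definition 1 (Network and equivalent).** A network is a finite multigraph with border buses $\mathcal B$, sources $\mathcal S$ of fixed voltage phasor, and hidden buses $\mathcal H$. Here $|\mathcal B|=b$, and every hidden bus has a path to $\mathcal B\cup\mathcal S$. Line $e$ has admittance $y_e\ne0$. Hidden bus $i$ carries a device with rating $\mu_i\ge0$ and curve $f_i:\mathbb C\to\mathbb C$, smooth as a map of $\mathbb R^2$. Given border voltages $V_{\mathcal B}=x$, the steady state solves

$$
(YV)_i:=\sum_{e=\{i,j\}}y_e(V_i-V_j)=\mu_if_i(V_i),\qquad i\in\mathcal H. \tag{1}
$$

The *equivalent* is the map $F(x)=(YV)_{\mathcal B}$.

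The border powers $x_j\overline{F_j(x)}$ are determined by $F$. We write $d=2b$, use $|x|$ for the maximum norm, and set

$$
E(w)=\sum_{e=\{i,j\}}|y_e|\,|w_i-w_j|^2 .
$$

### B. Physical Knowledge

Multiplying all $y_e$ and $f_i$ by one unit complex number does not change the voltages. We use this to center the line angles at zero. Fix $0\le\varphi<\pi/2$ and $0<\eta<\cos\varphi$, and define

$$
\tau=\sqrt{\cos\varphi\,(\cos\varphi-\eta)},\qquad s=\frac{1+\tau}{1-\tau}. \tag{2}
$$

Fix also $M\ge1$ and an integer $k_0\ge s$, which may be arbitrarily large.

**Definition 2 (Physical knowledge).** The class $\mathcal P$ consists of all networks, of any size, with the following properties.

- **(P1)** $|\arg y_e|\le\varphi$ for every line.
- **(P2)** $\sum_i\mu_iw_i^2\le\eta E(w)$ for every real $w$ that vanishes outside $\mathcal H$.
- **(P3)** $\operatorname{Re}[(f_i(z)-f_i(z'))\overline{(z-z')}]\le|z-z'|^2$, and $\|D^kf_i\|\le M$ for $1\le k\le k_0$.
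- **(P4)** The lines meeting $\mathcal B$ satisfy $\sum|y_e|\le1$.

Condition (P1) bounds the spread of the $R/X$ ratios. Condition (P2) says that the smallest eigenvalue of the grounded Laplacian with weights $|y_e|$, relative to the ratings, is at least $1/\eta$. For lossless lines this eigenvalue is the generalized short-circuit ratio [16]. The first part of (P3) normalizes the ratings, and (P4) is a choice of current base.

A constant-power load $S_i$ that converts smoothly to constant impedance near a low voltage $v_0$ is covered, with $\mu_i=|S_i|/v_0^2$. So are constant-current devices, shunts, and sums of these. Wherever the voltages stay above the conversion range, (1) is then the exact AC power flow equation.

Appendix A shows that (1) has a unique solution for every $x$. This needs $\eta<\cos\varphi$. Indeed, join one hidden bus to the border by two lines $e^{\pm\mathrm i\varphi}/2$, and take $\mu=\cos\varphi$ and $f(V)=V$. Then (1) has no solution for $x\neq0$.

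### C. Problem Statement

Fix $r>0$ and the operating region

$$
X=\{x\in\mathbb C^b:\ |\operatorname{Re}x_j-1|\le r,\ |\operatorname{Im}x_j|\le r\text{ for all }j\}.
$$

A network is *secure* if $|V_i-1|\le2r$ at every bus for every $x\in X$.

The learner receives $m$ snapshots. Each consists of an independent uniform point $x\in X$ and the value $F(x)$, with independent $N(0,\sigma^2)$ noise in each real coordinate. The case $\sigma=0$ is allowed.

**Definition 3 (Minimax error).** The number $\varepsilon_m$ is the infimum of those $\varepsilon$ for which some estimator $\hat F$ achieves $\sup_X|\hat F-F|\le\varepsilon$ with probability at least $3/4$ on every network in $\mathcal P$.

Positive constants $c,C$ may depend on $b,r,\varphi,\eta,M,k_0,\sigma$ and on the exponent in the statement concerned. They never depend on the network or on $m$.

## III. The Size-Independent Error Bound

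### A. Theoretical Result

Let $a(t)=t/d$ if $\sigma=0$, and $a(t)=t/(2t+d)$ if $\sigma>0$.

**Theorem 4 (Sample complexity).**

1. Let $1<t<s$ and $m\ge C$. On every network in $\mathcal P$, piecewise polynomial least squares satisfies, with probability at least $1-2/m$,
$$
\sup_X|\hat F-F|\le C\Big(\frac{\log m}{m}\Big)^{a(t)} .
$$
2. For every $a>a(s)$ we have $\varepsilon_m\ge c\,m^{-a}$. This holds even if the learner chooses the border voltages in $X$ adaptively. If $M$ is large enough, depending on $a$, it also holds for the secure networks alone.

In particular, $\varepsilon_m=m^{-a(s)+o(1)}$. The number of snapshots needed for error $\varepsilon$ is

$$
\varepsilon^{-2b/s+o(1)}\quad(\sigma=0),\qquad\quad \varepsilon^{-2-2b/s+o(1)}\quad(\sigma>0). \tag{3}
$$

The theorem follows from two results on the equivalents themselves. For $t=k+\beta$, with integer $k\ge1$ and $0<\beta\le1$, write

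$$
[F]_t=\max_{1\le j\le k}\sup_x\|D^jF(x)\|+\sup_{x\ne x'}\frac{\|D^kF(x)-D^kF(x')\|}{|x-x'|^\beta},
$$

where the suprema are over $\mathbb C^b$.

**Theorem 5 (Smoothness).** If $1<t<s$, then $[F]_t\le C$ for every network in $\mathcal P$.

**Theorem 6 (Localized responses).** Let $t>s$. There is $g\ge2$ such that, for every $x^0\in X$ and every $A\in\{g,g^2,\dots\}$, some network in $\mathcal P$ has

$$
F(x)=0\ \text{ if }|x-x^0|\ge C/A,\qquad |F(x)|\ge cA^{-t}\ \text{ if }|x-x^0|\le c/A. \tag{4}
$$

If $M$ exceeds a threshold independent of $A$ and $x^0$, the network can be chosen secure.

By Taylor's theorem, Theorem 6 shows that $[F]_t$ is unbounded on $\mathcal P$ for every $t>s$. Each single equivalent is infinitely differentiable, and $k_0$ is arbitrary. The finite exponent thus comes from the unlimited size of the network.

Formula (2) has a short explanation. With unequal $R/X$ ratios or with devices present, the maximum principle fails, and a weak hidden bus can respond very strongly to the border voltages. What survives is a bound in a weighted $\ell^q$ norm for $|1-2/q|<\tau$, that is, for $(s+1)/s<q<s+1$. A derivative of order $k$ is driven by products of $k$ first derivatives, so it is controlled only for $q<(s+1)/k$. The two ranges overlap exactly when $k<s$.

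**Remark 7 (Standard loads).** Theorem 6 uses specially shaped device curves. Impedance and constant-current devices, together with a single constant-power load, already make $D^kF$ unbounded for every integer $k>s$. This happens at an operating point where every voltage is exactly 1 p.u. (Appendix B-E).

### B. The Value of Physical Knowledge

Table I evaluates (2) and (3) for three border buses, the number used in the case study of [2].

**Table I.** The exponent $s$ and, in parentheses, the exponent $6/s$ of $1/\varepsilon$ in the number of exact snapshots.

| | $\eta=0.4$ | $\eta=0.2$ | $\eta=0.1$ |
|---|---|---|---|
| $\varphi=45^\circ$ | 2.75 (2.19) | 3.99 (1.51) | 4.80 (1.25) |
| $\varphi=15^\circ$ | 6.67 (0.90) | 13.3 (0.45) | 22.4 (0.27) |
| $\varphi=0$ | 7.87 (0.76) | 17.9 (0.33) | 38.0 (0.16) |

The first row corresponds to knowing only that the lines are resistive and inductive. Knowledge of grid strength alone has limited value, since $s\to\cot^2(\varphi/2)$ as $\eta\to0$. For $\varphi=45^\circ$ this limit is $3+2\sqrt2$.

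### C. Generalization Error

The error measure of [2] is the mean absolute error $L(h)=\mathrm E|h(x)-F(x)|$, with empirical value $\hat L(h)$. Theorem 5 controls it when the hypothesis class consists of physical networks of all sizes.

**Corollary 8.** Suppose $s>b$. Let $\mathcal F$ be the set of equivalents from $\mathcal P$ whose value at $(1,\dots,1)$ has norm at most 1, and let $F\in\mathcal F$. Draw $m$ independent exact snapshots from any distribution on $X$. With probability at least $1-\delta$,

$$
L(h)\le\hat L(h)+C\sqrt{\log(2/\delta)/m}\qquad\text{for all }h\in\mathcal F .
$$

*Proof.* Choose $b<t<s$. By Theorem 5, $\mathcal F$ is bounded in the Hölder space of order $t$ on $X$. The logarithm of its $\varepsilon$-covering number in the uniform norm is therefore at most $C\varepsilon^{-d/t}$ [17, Thm. 2.7.1]. The same holds for the loss class, which is uniformly bounded. Since $d/t<2$, Dudley's entropy integral converges, and the Rademacher complexity is at most $C/\sqrt m$. The Rademacher bound for bounded losses [18, Thm. 3.3] finishes the proof. ∎

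For one border bus the hypothesis $s>b$ always holds. Under uniform sampling with $\sigma=0$, Appendix C also shows that the minimax exponent for mean absolute error lies between $s/d$ and $s/d+1$.

## IV. Branch Flow Linearization with Regulated Voltages

### A. Problem Formulation

A large area that supplies its own load may violate (P2). We therefore also consider the model in which each hidden bus holds its voltage magnitude $v_i$ and its active injection $P_i$ fixed. Passive buses and impedance loads are eliminated beforehand, and losses are allowed. With $Y$ the resulting admittance matrix,

$$
P_i=v_i^2\operatorname{Re}Y_{ii}+\sum_{j\ne i}k_{ij}\sin(\theta_i-\theta_j-\alpha_{ij}),\qquad i\in\mathcal H, \tag{5}
$$

where $k_{ij}=v_iv_j|Y_{ij}|$ and $\alpha_{ij}=\arg Y_{ij}-\pi/2$. Every hidden bus is assumed to reach $\mathcal B$ along pairs with $k_{ij}>0$. The border magnitudes are fixed, and the border angles are $\theta^0_{\mathcal B}+\xi$, where $\theta^0$ solves (5).

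### B. Physical Knowledge and Error Bound

We assume only an angle margin at the base point:

$$
|\theta_i^0-\theta_j^0-\alpha_{ij}|\le\gamma<\pi/2\qquad(i\in\mathcal H,\ j\ne i,\ k_{ij}>0). \tag{6}
$$

**Theorem 9 (Geometric convergence).** Under (6), the solution branch through $\theta^0$ extends holomorphically to the polydisc $|\xi|<\frac14\cos\gamma$, with $|\theta_i-\theta_i^0|\le\frac12\cos\gamma$ at every bus. Put $\varrho=4|\xi|/\cos\gamma$. Each flow term $k_{ij}e^{\mathrm i(\theta_i-\theta_j)}$ differs from its Taylor polynomial of degree $n$ in $\xi$ by at most

$$
2k_{ij}\,\varrho^{\,n+1}/(1-\varrho).
$$

The case $n=1$ bounds the linearization error. On the real box $|\xi|\le\frac18\cos\gamma$, tensor Chebyshev interpolation uses $(n+1)^b$ snapshots and has Lebesgue constant $O(\log^b(n+2))$. Hence $O(\log^b(1/\varepsilon))$ chosen exact snapshots give error $\varepsilon k_{ij}$ in a flow term, whatever the network size.

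## V. Conclusion

The data needed to learn an AC external equivalent can be bounded without knowing the size of the external network. The exact exponent for worst-case error is set by the number of border buses, the spread of impedance angles and the short-circuit ratio.

The constants in Theorem 4 are not explicit, and the hidden network is assumed unchanged while data are collected. Two exponents remain undetermined: the one for mean absolute error, and the one for secure networks with a prescribed load model. Our upper bounds apply to both, but they may not be tight there.

## Appendix A: Proof of Theorem 5

### A. Existence and Uniqueness

Let $V,V'$ agree outside $\mathcal H$, and put $u=V-V'$. By (P1)–(P3) and $E(|u|)\le E(u)$,

$$
\operatorname{Re}\sum_{i\in\mathcal H}\big[(Yu)_i-\mu_i(f_i(V_i)-f_i(V_i'))\big]\bar u_i\ge(\cos\varphi-\eta)E(u). \tag{7}
$$

The form $E$ is positive definite on such $u$. So the map defining (1) is smooth and strongly monotone, and hence is a bijection with a smooth inverse. Thus $V(x)$ exists, is unique, and is smooth.

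### B. A Linear Estimate

For $q>1$ put $J(z)=|z|^{q-2}z$, with $J(0)=0$, and

$$
\kappa_q=\cos\varphi-\frac{(1-2/q)^2}{\cos\varphi}.
$$

Then $\kappa_q>\eta$ exactly when $|1-2/q|<\tau$, and $\kappa_{s+1}=\eta$. Completing the square gives

$$
\min_{\vartheta\in\mathbb R}\big[(q-1+\vartheta^2)\cos\varphi-(q-2)\vartheta\sin\varphi\big]=\tfrac14q^2\kappa_q, \tag{8}
$$

with minimizer $\vartheta=\frac12(q-2)\tan\varphi$.

**Lemma 10.** If $\kappa_q\ge0$ and $|\alpha|\le\varphi$, then for all $z_0,z_1\in\mathbb C$,

$$
\operatorname{Re}\big[e^{\mathrm i\alpha}(z_1-z_0)\overline{(J(z_1)-J(z_0))}\big]\ge\kappa_q\big(|z_1|^{q/2}-|z_0|^{q/2}\big)^2 .
$$

*Proof.* By continuity we may assume that the segment from $z_0$ to $z_1$ avoids zero. Parametrize it linearly over $[0,1]$, and write $z'=z_1-z_0=(\xi+\mathrm i\zeta)z/|z|$ with $\xi,\zeta$ real. Then

$$
z'\,\overline{(J(z))'}=|z|^{q-2}\big[(q-1)\xi^2+\zeta^2+\mathrm i(q-2)\xi\zeta\big].
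$$

After multiplication by $e^{\mathrm i\alpha}$, the real part is at least

$$
|z|^{q-2}\big[((q-1)\xi^2+\zeta^2)\cos\varphi-|(q-2)\xi\zeta|\sin\varphi\big].
$$

By (8), this is at least $\frac14q^2\kappa_q|z|^{q-2}\xi^2=\kappa_q\big((|z|^{q/2})'\big)^2$. Integrate and apply Jensen's inequality. ∎

Let $\nu_i$ be the sum of $|y_e|$ over the lines from $i\in\mathcal H$ to $\mathcal B$, so that $\sum\nu_i\le1$. Put $\omega=\mu+\nu$ and $\|u\|_q^q=\sum_{\mathcal H}\omega_i|u_i|^q$.

**Lemma 11.** Let $|1-2/q|<\tau$, and set $(\mathcal L_xu)_i=(Yu)_i-\mu_iDf_i(V_i(x))u_i$. If $u$ vanishes outside $\mathcal H$ and $|(\mathcal L_xu)_i|\le\omega_ig_i$ on $\mathcal H$, then

$$
\|u\|_q\le\frac{1+\eta}{\kappa_q-\eta}\,\|g\|_q .
$$

*Proof.* Put $w=|u|^{q/2}$. Multiply $(\mathcal L_xu)_i$ by $\overline{J(u_i)}$, sum over $i$, and take real parts. After summation by parts, Lemma 10 shows that the lines contribute at least $\kappa_qE(w)$. By (P3) and (P2), the devices subtract at most $\sum\mu_iw_i^2\le\eta E(w)$. Hölder's inequality gives

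$$
(\kappa_q-\eta)E(w)\le\|g\|_q\|u\|_q^{q-1}.
$$

Finally, $\sum\nu_iw_i^2\le E(w)$, so $\|u\|_q^q\le(1+\eta)E(w)$. ∎

### C. Higher Derivatives

Write $t=k+\beta$ and $p=t+1$. Since $t<s$, Lemma 11 applies to every $q\in[p/t,p]$. Also $k+1\le k_0$. For a multi-index $\alpha$ in the $d$ real coordinates of $x$, let $u_\alpha=\partial^\alpha V$ on $\mathcal H$, extended by zero.

If $|\alpha|=1$, then $\mathcal L_xu_\alpha$ is independent of $x$ and is bounded by $\nu_i$ at bus $i$. Take $g_i=\nu_i/\omega_i$, with $0/0=0$. Then $\|g\|_p\le1$, so $\|u_\alpha\|_p\le C$.

If $|\alpha|\ge2$, the chain rule gives $\mathcal L_xu_\alpha=\mu R_\alpha$. Here $R_\alpha$ is a sum of boundedly many terms

$$
D^lf(V)[u_{\alpha_1},\dots,u_{\alpha_l}],\qquad l\ge2,\quad|\alpha_1|+\dots+|\alpha_l|=|\alpha|,
$$

with each $|\alpha_j|\ge1$. Hölder's inequality, Lemma 11 and induction give

$$
\|u_\alpha\|_{p/|\alpha|}\le C,\qquad1\le|\alpha|\le k. \tag{9}
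$$

The Hölder exponents match exactly, so the total mass of $\omega$ does not enter.

Now let $\Delta_i=|V_i(x)-V_i(x')|$. Integrating (9) for $|\alpha|=1$ gives $\|\Delta^\beta\|_{p/\beta}\le C|x-x'|^\beta$. For $1\le l\le k$, the values of $D^lf_i$ at the two states differ by at most $\min(2M,M\Delta_i)\le2M\Delta_i^\beta$. With $R_\alpha=0$ for $|\alpha|=1$, we have

$$
\mathcal L_x\big(u_\alpha(x)-u_\alpha(x')\big)=\mu\Big[R_\alpha(x)-R_\alpha(x')+\big(Df(V(x))-Df(V(x'))\big)u_\alpha(x')\Big].
$$

Expand the difference of the $R_\alpha$ one factor at a time. Each term on the right is bounded by a product of derivatives of total order $|\alpha|$. Either the product carries an extra factor $\Delta^\beta$, or one factor of lower order is replaced by its difference. Hölder's inequality, (9), Lemma 11 and induction give

$$
\|u_\alpha(x)-u_\alpha(x')\|_{p/(|\alpha|+\beta)}\le C|x-x'|^\beta,\qquad1\le|\alpha|\le k. \tag{10}
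$$

All exponents used in Lemma 11 lie in $[p/t,p]$.

Finally, $F_j$ is an affine function of $x$ with bounded slope, minus $\sum y_eV_i$ over the lines from $j$ to $\mathcal H$. Since $\sum\nu_i|u_i|\le\|u\|_q$ for every $q\ge1$, (9) and (10) prove the theorem. ∎

## Appendix B: Proof of Theorem 6

We build circuits that can be composed exactly. A chain of them magnifies $x-x^0$ by a factor $A$ and can still support a device of rating $cA^{-(t+1)}$ at its end. By reciprocity, the current of that device reaches the border multiplied by a factor of order $A$.

We use one source, at 1 p.u., and call it *ground*. Voltages are written $V=1+\rho v$, where the scale $\rho$ is chosen later. We work with $v$, so ground has voltage zero.

### A. Modules

Call a curve *admissible* if it is smooth, 1-Lipschitz, complex-linear near zero, and has bounded derivatives of each positive order. Devices with admissible curves at the same bus merge into one such device by adding their ratings.

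A *block* is a network obeying (P1), with admissible curves, some input buses, and a separate output bus $o$. Every bus has a path to an input or to ground, and inputs may carry devices. We require that, for some $\lambda,C_0>0$,

$$
\sum_i\mu_iw_i^2+\lambda w_o^2\le\eta E(w)+C_0\sum_{a\text{ input}}w_a^2 \tag{11}
$$

for all real $w$ vanishing at ground. By (7), the input voltages determine all the others. The output voltage, as a function of the inputs, is the *transfer*.

A block is a *module of strength $\lambda$* if $C_0=1$ and the net current $(Yv)_a-\mu_af_a(v_a)$ is identically zero at every input $a$. To *scale* a block means to multiply all admittances and ratings by one positive number. This leaves its voltages unchanged. We use two operations.

*Neutralization.* Take a block with one input. Its net input current $I(v)$ is complex-linear near zero. Its derivatives are bounded, because the block is finite and its Jacobian is uniformly invertible by (7). Lemma 11 with $q=2$, applied after scaling, shows that $I$ is $C'$-Lipschitz. The constant $C'>0$ depends only on $\varphi,\eta$ and on bounds for the rating and the total line admittance at the input.

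Add at the input a device of rating $C'$ and curve $I/C'$, and scale by $1/(C_0+C')$. The result is a module with the same transfer and strength $\lambda/(C_0+C')$. The same procedure works for several inputs if each input current depends only on the voltage at that input.

*Composition.* Take $n$ modules of strength at least $\lambda$, and a module with $n$ inputs and strength $\lambda'$. Scale the latter by $\lambda$ and identify its inputs with the $n$ outputs. Adding the inequalities (11) gives strength $\lambda\lambda'$. The later module draws no current, so the separate solutions together solve the whole circuit, and the transfers compose exactly. We may also identify two inputs of a module and scale by $1/2$, which halves the strength.

### B. Elementary Modules

**Lemma 12.** For each $n$ there is a module with transfer $(v_1+\dots+v_n)/n$. For every admissible $\psi$ there is a module with transfer $c_0\psi$, where $c_0=\eta/16$, and its strength is bounded below independently of $\psi$.

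*Proof.* Put $\epsilon=\eta/8$. Join an input to $o$ by a line of admittance 1. At $o$, place a device of rating $\eta/4$ with the admissible curve $\frac12\psi\circ(\mathrm{id}+\epsilon\psi)^{-1}$. Equation (1) gives the transfer $\mathrm{id}+\epsilon\psi$. Since

$$
\tfrac\eta2w_o^2\le\eta(w_o-w_a)^2+\eta w_a^2, \tag{12}
$$

inequality (11) holds with $\lambda=\eta/4$. Neutralization gives a module whose strength does not depend on $\psi$. Taking $\psi$ linear and composing, we obtain linear modules with transfer $\zeta v$ for every $|\zeta|=1$.

For the average, join $n$ inputs to $o$ by unit lines. This is a block by (12). Its admittance matrix at the inputs has off-diagonal entries $-1/n$, which we cancel as follows.

Take the module $\zeta v$ and join its output to a second terminal by a line of small admittance $\gamma>0$. The admittance matrix of this two-port is symmetric, being a Schur complement of a symmetric matrix. Its off-diagonal entry is $-\gamma(\zeta+O(\gamma))$. As $\zeta$ runs over the cube roots of unity, these entries positively span $\mathbb C$ for small $\gamma$. Scaled copies in parallel therefore have off-diagonal entry exactly $1/n$.

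Attach such a combination between each pair of inputs. Inequality (11) persists with a larger $C_0$, and the input admittance matrix becomes diagonal. Neutralization gives the averaging module.

Finally, average the modules $\mathrm{id}+\epsilon\psi$ and $-\mathrm{id}$, and identify their inputs. The transfer is $\epsilon\psi/2=c_0\psi$. ∎

### C. An Extremal Amplifier

**Lemma 13.** Let $p>s+1$ and $\kappa_p>0$. There are linear modules with transfer $Nv$ and strength at least $c|N|^{-p}$, with $|N|$ arbitrarily large.

*Proof.* Note that $\kappa_p<\eta$. Put $\vartheta=\frac12(p-2)\tan\varphi$. Choose a small $h>0$ with $\vartheta h=2\pi/Q$ for an integer $Q$. If $\varphi=0$, take $Q=1$ and any small $h$.

The buses are $(n,j)$, with $0\le n\le L$ and $j\in\mathbb Z/Q\mathbb Z$. Join $(n,j)$ to $(n+1,j\pm1)$ by a line of admittance $e^{\pm\mathrm i\varphi}e^{-ph(n+1/2)}$. Consider the voltages

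$$
U(n,j)=e^{h(n+\mathrm i\vartheta j)} .
$$

For $0<n<L$, summing over the four lines gives $YU=e^{-phn}a_hU$, where by (8)

$$
a_h=4\operatorname{Re}\Big[e^{\mathrm i\varphi}\Big(\cosh\tfrac{ph}2-\cosh\big(h(\tfrac p2-1-\mathrm i\vartheta)\big)\Big)\Big]=\tfrac12\kappa_pp^2h^2+O(h^4).
$$

For $n=L$ we get $YU=e^{-phL}a'_hU$, where

$$
a_h'=2e^{ph/2}\operatorname{Re}\big[e^{\mathrm i\varphi}(1-e^{-h(1+\mathrm i\vartheta)})\big]
=h\Big(p\cos\varphi-\frac{p-2}{\cos\varphi}\Big)+O(h^2)\le\kappa_pph+O(h^2).
$$

At each bus with $n>0$, place a device with curve $f(v)=v$ and rating $e^{-phn}a_h$ or $e^{-phL}a_h'$, respectively. If $a_h'<0$, use instead at level $L$ a line to ground of admittance $e^{-phL}|a_h'|$. Then $U$ solves (1), with level 0 as the inputs.

To verify (11), write $z=e^{-phn/2}w$. A line with values $z$ at level $n$ and $z'$ at level $n+1$ contributes to $E(w)$ the amount

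$$
(e^{ph/4}z'-e^{-ph/4}z)^2\ge(e^{ph/2}-1)z'^2-(1-e^{-ph/2})z^2 .
$$

Summing over the lines gives

$$
E(w)\ge\tfrac12p^2h^2\sum_{0<n<L}z^2+ph\sum_{n=L}z^2-2\sum_{n=0}z^2 .
$$

Fix $h$ small. Since $\kappa_p<\eta$, inequality (11) holds with $o=(L,0)$, $C_0=2$ and $\lambda=ce^{-phL}$, where $c$ is independent of $L$.

We have $|U|=1$ at the $Q$ inputs and $|U_o|=e^{hL}$. By linearity, some input, driven alone with the others grounded, has gain $|N|\ge e^{hL}/Q$. Ground the others and neutralize. The loss of strength is independent of $L$, and $e^{-phL}\ge(Q|N|)^{-p}$. ∎

### D. Assembly

*Step 1: magnification with bounded voltages.* Choose $p\in(s+1,t+1)$ with $\kappa_p>0$. Let $\operatorname{sat}(v)=R(|v|)v/|v|$, where $R$ is smooth, $R(u)=u$ on $[0,1]$, $0\le R'\le1$, and $R$ is constant on $[2,\infty)$. This curve is admissible and is bounded by 2.

Take the amplifier of Lemma 13 and put $g=c_0|N|$. Follow it by the module of Lemma 12 for $\psi(z)=\operatorname{sat}(gz/N)/c_0$. The resulting *stage* has transfer $\operatorname{sat}(gv)$ and strength at least $cg^{-p}$. Fix $N$ so large that $g\ge2$ and $cg^{-p}\ge g^{-(t+1)}$.

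For $A=g^K$, compose $K$ stages. The chain has strength $A^{-(t+1)}$, and its transfer $G$ satisfies

$$
G(v)=Av\ \text{ if }|v|\le1/A,\qquad1\le|G(v)|\le2\ \text{ if }|v|\ge1/A .
$$

*Step 2: combining the coordinates.* Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 0 on $[0,\frac12]$ and to 1 on $[1,\infty)$. Put $T(z)=z+3b\chi(|z|)$. Lemma 12 provides a module with transfer $c_1T$ for some $c_1>0$. Take $b$ chains, follow each by this module, and average. We obtain a module $\mathcal D$ of strength $cA^{-(t+1)}$ with transfer

$$
v_o=\frac{c_1}b\sum_{j=1}^bT(G(v_j)).
$$

If some $|v_j|\ge1/A$, then

$$
\operatorname{Re}v_o\ge\frac{c_1}b(3b-2b)=c_1. \tag{13}
$$

The module $\mathcal D$ consists of scaled copies of three fixed modules. So there is a constant $C_1$, independent of $K$, that bounds the derivatives of orders $1,\dots,k_0$ of all its curves. We may take $C_1$ also to bound all its voltages whenever every $|v_j|\le1$.

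*Step 3: connection to the border.* Write $x_j=1+\rho\xi_j$ and $x^0_j=1+\rho\xi_j^0$. Put $\theta=\min(\eta/4,\rho/(3r))$. For each $j$, form a path from border bus $j$ through new buses $a_j,a_j'$ to ground, with admittances $1,\theta,1-\theta$ in that order.

At $a_j'$, inject the constant current $-\theta\xi_j^0$ by a device of rating $\eta/4$. At $a_j$, place a device of rating $\theta$ with curve $z-\theta(z-\xi_j^0)$. The voltages at $a_j$ and $a_j'$ are then $\xi_j$ and $v_j=\theta(\xi_j-\xi_j^0)$, and no current crosses the border. For $x\in X$ we have $|v_j|\le1$.

Attach $\mathcal D$, scaled by $\eta/4$, at the buses $a'_j$. Then scale everything by $1/b$ to obtain (P4). Since $\theta\le\eta$ and $\eta/2\le\eta(1-\theta)$, inequality (11) yields

$$
\sum\mu_iw_i^2+\lambda w_o^2\le\eta E(w),\qquad\lambda=cA^{-(t+1)}, \tag{14}
$$

for $w$ vanishing at the border and at ground. Call this the *base network*. Its equivalent is identically zero.

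*Step 4: one more device.* Add at $o$ a device of rating $\lambda$ with curve $\delta(1-\chi(|z|/c_1))$, for a small constant $\delta>0$. This curve is 1-Lipschitz, and (14) gives (P2). If $|x-x^0|\ge\rho/(\theta A)$, then by (13) the new device carries no current in the base solution. By uniqueness, $F(x)=0$.

For general $x$, let $u$ be the new solution minus the base solution. The new device injects a current $I$ with $|I|\le\delta\lambda$. By (7) and (14),

$$
(\cos\varphi-\eta)E(u)\le|I|\,|u_o|\le|I|\sqrt{\eta E(u)/\lambda}. \tag{15}
$$

Hence $E(u)\le C\delta^2\lambda$.

Every hidden bus has a path to the border or to ground that passes backwards through the modules. Their scale factors decrease geometrically along the chain, so this path has $\sum1/|y_e|\le CA^{t+1}$. By the Cauchy–Schwarz inequality,

$$
\max_i|u_i|\le C\delta,\quad\text{uniformly in }K,\ x^0\text{ and }x. \tag{16}
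$$

Now let $|x-x^0|\le c/A$. The base voltages in $\mathcal D$ are at most $CA|x-x^0|$. For small $c$ and $\delta$, both solutions therefore lie where all base curves are complex-affine, and $I=\delta\lambda$. Thus $(Y-\Lambda)u=I\mathbf 1_o$ on $\mathcal H$, where $\Lambda$ is diagonal and zero outside $\mathcal H$.

Let $W$ be the derivative of the base solution with respect to $\xi_1$. Then $(Y-\Lambda)W=0$ on $\mathcal H$. Also $W=1$ at border bus 1, $W=0$ at the other border buses and at ground, and $W_o=\theta c_1A/b$. Since $Y-\Lambda$ is symmetric and $u$ vanishes outside $\mathcal H$,

$$
0=u^{\mathsf T}(Y-\Lambda)W=W^{\mathsf T}(Y-\Lambda)u=(Yu)_1+W_oI .
$$

Hence $|F_1(x)|=\rho W_o\delta\lambda=cA^{-t}$, which proves (4).

*Step 5: the voltage scale.* In physical units a curve $f$ becomes $\rho f((V-1)/\rho)$. It remains 1-Lipschitz, and its derivative of order $k$ is multiplied by $\rho^{1-k}$. The curves of Step 3 are affine. For large $\rho$, therefore, (P3) holds with $M=1$.

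For a secure network, choose instead $\rho\le r/(2C_1+2)$, and then $\delta$ so small that the bound (16) is at most 1. For $x\in X$, the buses of $\mathcal D$ then have $|V_i-1|\le r/2$. The buses $a_j$ have $|V_i-1|\le\sqrt2\,r+r/2<2r$. Condition (P3) holds for an $M$ independent of $A$ and $x^0$. ∎

### E. Proof of Remark 7

Given an integer $k>s$, apply Lemma 13 with $p<k+1$. Scale the amplifier by $\eta$ and join its input to border bus 1 by a unit line. Take $\rho=1$. Its devices are combinations of impedances and constant currents, and its output can carry a further rating $\lambda\ge c|N|^{-p}$.

Use that rating for the curve $\delta f$, where $f(z)=1/(1+\bar z)-1$ near zero. This is a constant-power device plus a constant current. The output voltage satisfies $z=N\xi_1+\delta\lambda Zf(z)$, where the output impedance $Z$ obeys $\lambda|Z|\le C$ by (15). Reciprocity gives $F_1=-N\delta\lambda f(z)$.

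As $\delta\to0$, the map $(\mathrm{id}-\delta\lambda Zf)^{-1}$ tends to the identity with $k$ derivatives, uniformly in $N$. Since $D^kf(0)\ne0$, a fixed small $\delta$ gives $\|D^kF\|\ge c|N|^{k+1-p}$ at $\xi=0$. This tends to infinity with $|N|$. ∎

## Appendix C: Proof of Theorem 4

*Upper bound.* Divide $X$ into $n^d$ equal cubes, with $m/n^d\ge C\log m$. On each cube, fit a polynomial of degree at most $\lceil t\rceil-1$ by least squares. Use a basis that is orthonormal for the uniform distribution on the cube. Its elements are bounded independently of $n$.

By the Chernoff and Hoeffding inequalities, with probability at least $1-1/m$ every cube has at least $m/(2n^d)$ samples and an empirical Gram matrix with smallest eigenvalue at least $1/2$. On this event the fit reproduces polynomials, and it enlarges the maximum norm of the data by at most a constant factor.

By Theorem 5, the Taylor remainder of $F$ on each cube is at most $Cn^{-t}$. Given the sample points, the noise adds a Gaussian coefficient vector with covariance at most $C\sigma^2n^d/m$. A union bound gives, with probability at least $1-2/m$,

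$$
\sup_X|\hat F-F|\le C\Big(n^{-t}+\sigma\sqrt{n^d\log m/m}\Big).
$$

Take $n$ of order $(m/\log m)^{1/d}$ if $\sigma=0$, and of order $(m/\log m)^{1/(2t+d)}$ otherwise.

*Lower bound.* Take $1<t'<s<t$. Theorem 6 gives at least $cA^d$ equivalents with centers in $X$ and disjoint supports. Each is bounded by $CA^{-t'}$, by Theorem 5 and a Taylor expansion from a point just outside its support. The zero map is also the equivalent of a secure network, for example of a single unloaded bus attached to the border.

Run any learner, adaptive or not, on the zero map. One of the supports receives at most $CmA^{-d}$ snapshots in expectation. Compare the law of the data under the zero map with its law under the corresponding equivalent.

- If $\sigma=0$, the two runs can be coupled to agree until that support is sampled. The total variation distance is thus at most $CmA^{-d}$.
- If $\sigma>0$, the chain rule bounds the Kullback–Leibler divergence by $CmA^{-d-2t'}$.

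Choose a power $A$ of $g$, of order $m^{1/d}$ or $m^{1/(2t'+d)}$ respectively, for which the total variation distance is at most $1/4$. In the second case this uses Pinsker's inequality. Two disjoint events then cannot both have probability at least $3/4$ under their respective laws.

The two equivalents differ by at least $cA^{-t}$ at a point of $X$, so $\varepsilon_m\ge cA^{-t}/2$. Taking $t$ and $t'$ close to $s$ proves part 2, including the secure case. ∎

By (4), the two equivalents also differ by at least $cA^{-t-d}$ in mean absolute value over $X$. For $\sigma=0$ this gives the lower bound $cm^{-t/d-1}$ used in Section III-C.

## Appendix D: Proof of Theorem 9

Write $\theta=\theta^0+u$ and $\vartheta_{ij}=\theta^0_i-\theta^0_j-\alpha_{ij}$, and put $a_{ij}=k_{ij}\cos\vartheta_{ij}\ge0$. Equation (5) becomes $\mathcal Lu=-\mathcal N(u)$ on $\mathcal H$, with $u=\xi$ on $\mathcal B$, where

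$$
(\mathcal Lu)_i=\sum_ja_{ij}(u_i-u_j),\qquad\mathcal N_i(u)=\sum_ja_{ij}\,n_{ij}(u_i-u_j),
$$

and $n_{ij}(z)=\sin z-z+(\cos z-1)\tan\vartheta_{ij}$. For complex $|z|\le1$,

$$
|n_{ij}'(z)|\le(\cosh1-1+\sinh1\,\tan\gamma)|z|\le K|z|,\qquad K=1.3/\cos\gamma .
$$

Let $G$ be the inverse of $\mathcal L$ with zero border values. It is entrywise nonnegative, by the maximum principle. Put $\Gamma_i(u)=\sum_ja_{ij}|u_i-u_j|^2$, and define the norm

$$
\|u\|_*=\max\big(\|u\|_\infty,\ \|G\Gamma(u)\|_\infty^{1/2}\big).
$$

For any $u$, let $\beta=\|u_{\mathcal B}\|_\infty$ and $\zeta=\|G|\mathcal Lu|\|_\infty$. The maximum principle gives $\|u\|_\infty\le\beta+\zeta$ and $G\mathcal L|u|^2\ge-\beta^2$. The identity $\Gamma(u)=2\operatorname{Re}(\bar u\,\mathcal Lu)-\mathcal L|u|^2$ then gives $G\Gamma(u)\le2(\beta+\zeta)\zeta+\beta^2$. Therefore

$$
\|u\|_*\le\beta+\sqrt2\,\zeta. \tag{17}
$$

Let $\mathcal Tu$ solve $\mathcal L(\mathcal Tu)=-\mathcal N(u)$ with border values $\xi$. Consider the ball $\|u\|_*\le R=\frac12\cos\gamma$. On it all $|u_i-u_j|\le1$, and $KR=0.65$. The bound on $n'_{ij}$ and the Cauchy–Schwarz inequality give

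$$
G|\mathcal N(u)|\le\tfrac12KR^2,\qquad G|\mathcal N(u)-\mathcal N(u')|\le KR\,\|u-u'\|_* .
$$

For $|\xi|<R/2$, (17) yields

$$
\|\mathcal Tu\|_*\le0.96R,\qquad\|\mathcal Tu-\mathcal Tu'\|_*\le0.92\,\|u-u'\|_* .
$$

The iterates starting from zero are holomorphic in $\xi$, are real for real $\xi$, and converge uniformly. Their limit is the required branch.

On the polydisc, $|e^{\mathrm i(u_i-u_j)}-1|\le e-1<2$. Cauchy's estimate along complex lines through zero bounds the homogeneous part of degree $l\ge1$ by $2\varrho^l$. Summing over $l>n$ finishes the proof. ∎
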